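# Homophily Lowers the Convergence Threshold of Network Creation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bullinger, Lenzner, and Melnichenko introduced two network creation games with homophilic agents. They proved that both always have pairwise stable networks and found that the two behave almost identically. We ask whether existence can be strengthened to reachability. Call a connected network a *trap* if no sequence of improving single-edge moves leads from it to a pairwise stable network. We show that, without homophily, traps exist exactly when the cost parameter α is at least 2. With two types of homophilic agents, the threshold drops to 1 in both games: there are no traps for α < 1, and there are traps for every α > 1. With more types, the games differ. The first has no trap for any α < 1, while the second has one for every 31/32 < α < 1, using a number of types that depends on α. Finally, recognizing traps is PSPACE-complete for two types and every fixed rational α ≥ 2 in the first game, or α ≥ 1 in the second.

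## 1 Introduction

Social networks change one relationship at a time. A stable network is a convincing prediction only if the agents can get there by changes that they want to make.

Bullinger et al. (2022) study network formation among agents who favor their own type. In their game with *increasing comfort among friends* (ICF-NCG), neighbors of an agent's own type make all her edges cheaper. In their game with *decreasing effort of integration* (DEI-NCG), every contact with another type makes the next one cheaper. Both games always have pairwise stable networks. These networks look so similar that the authors regard their structure as a robust consequence of homophily. For α > 1, much of the evidence comes from simulating improving moves until the network is exactly or approximately stable.

We examine how far the existence theorems and the similarity of the games extend to these dynamics. The obstacle is a trap, that is, a network from which no order of improving moves reaches stability. If there is no trap, then uniformly random improving moves reach a stable network with probability one.

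Our first finding is that homophily itself creates traps. For type-blind agents, traps exist if and only if α ≥ 2. For two homophilic types, the threshold is 1 in both games. Thus, for 1 < α < 2, type-blind agents can settle from every connected network, whereas homophilic agents may be unable to.

Second, the similarity of the games has a limit. The ICF-NCG has no trap for α < 1, whatever the number of types. The DEI-NCG has traps for all 31/32 < α < 1 if there are enough types. From the same initial network, one form of homophily then allows convergence and the other rules it out.

Third, with two types, the moves can be forced to carry out a computation. For α ≥ 1 in the DEI-NCG and α ≥ 2 in the ICF-NCG, the only route to a stable network can have length $2^{n^{\Omega(1)}}$. For fixed rational α in these ranges, deciding whether a route exists is PSPACE-complete.

The negative results use specially constructed initial networks and hold for every rule of selecting improving moves. The positive results allow arbitrary improving moves, which need not be best responses.

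## 2 Related Work

Network creation games go back to Fabrikant et al. (2003), and their bilateral version to Corbo and Parkes (2005). The homophilic games are due to Bullinger et al. (2022), whose arXiv numbering we use. Their Propositions 4.1 and 4.2 and Theorem 5.5 establish existence. The proof of Theorem 5.5 repeatedly joins agents at distance at least 3 and notes that this creates no triangle. Our convergence proofs build on that observation.

Jackson and Watts (2002) introduced improving paths and closed cycles of networks. The closest negative result is by Kawald and Lenzner (2013, Theorem 5.1). They show that stability can be unreachable in the type-blind bilateral game when an agent may revise many edges at once. Their example has a total edge price between 10 and 12, and their moves and stability notion differ from ours. For single-edge moves, Bilò et al. (2021) give an improving cycle in a game with distance-dependent prices. A cycle alone does not exclude other moves that lead to stability. We know of no earlier reachability threshold for the games studied here.

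PSPACE-completeness is known for the dynamics of other games (Fabrikant and Papadimitriou, 2008; Mirrokni and Skopalik, 2009). Concha-Vega (2026) proves P-completeness for a graph transformation inspired by homophily.

Our constructions use three familiar ideas. These are the odd cycle from the roommates problem (Gale and Shapley, 1962), the NOR latch, and matchings between a graph and its complement. The last appears in the diameter-two graphs of McKay et al. (1998) and Loh and Ma (2016).

## 3 Preliminaries and Model

There are $n$ agents, partitioned into $k\ge2$ nonempty types. Two types are *balanced* if their sizes differ by at most one. A *network* is a connected undirected graph on the agents. An edge is *monochromatic* if its endpoints have the same type and *bichromatic* otherwise. An agent's *friends* are her neighbors of her own type. We write $f$ for their number and $e$ for the number of her other neighbors. She is *curious* if $e\ge1$.

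**Games and Improving Moves.** An agent's cost is the sum of her distances to all agents plus a neighborhood cost. For a parameter α > 0, the latter is

$$\alpha(f+e)\Big(1+\frac1{f+1}\Big)\ \text{ in the ICF-NCG},\qquad \alpha\Big(f+e+\sum_{j=1}^{e}\frac1j\Big)\ \text{ in the DEI-NCG}.$$

In the *uniform game*, which ignores types, it is $\alpha(f+e)$.

For a pair $uv$, let $G^+$ and $G^-$ be the graph $G$ with and without that edge. The *value* of $uv$ for $u$ is the decrease in her distance sum from $G^-$ to $G^+$. Its *price* is the increase in her neighborhood cost. With $f$ and $e$ counted in $G^+$, the prices are as follows.

| | monochromatic | bichromatic |
|---|---|---|
| ICF-NCG | $\alpha\big(1+\frac{1-e}{f(f+1)}\big)$ | $\alpha\big(1+\frac1{f+1}\big)$ |
| DEI-NCG | $\alpha$ | $p_e:=\alpha\big(1+\frac1e\big)$ |

Every price is at most 2α. An agent *accepts* a missing edge if its value exceeds its price. She is willing to *sever* an edge if its value is below its price. An *improving move* adds an edge that both endpoints accept, or deletes an edge that some endpoint is willing to sever. Such moves preserve connectivity. A network without improving moves is *pairwise stable*. A network is a *trap* if no sequence of improving moves leads from it to a pairwise stable network.

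Two agents are *far* if their distance is at least 3. A *witness* of $uv$ for $u$ is an agent who equals or is adjacent to $v$ and is far from $u$ in $G^-$. We use the following fact throughout:

> The value is at least one plus the number of witnesses. Equality holds if there is no witness, or if $G^-$ has diameter at most 3.

In particular, an edge of value 1 lies in a triangle.

**Embedding Gadgets.** A *gadget* consists of a graph $(A,P)$ and a set $D$ of pairs that are far in this graph. The next lemma places a gadget in a network whose edges nobody wants to sever. For α > 1, let $\gamma=1-1/\alpha$. A monochromatic ICF price is then below 1 exactly if $e-1>\gamma f(f+1)$.

**Lemma 3.1.** *Fix α ≥ 1 and a constant $M$. For every gadget, there is a network $H$ with $H[A]=(A,P)$ such that every network $G$ obtained by adding edges inside $A$ satisfies the following.*

1. *The diameter is at most 3. The far pairs are exactly the pairs of $D$ that are far in $G[A]$.*
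2. *Every edge of $H$ has value greater than 2α for both endpoints.*

*Given a red/blue coloring of $A$, we can choose $H$ and extend the coloring to balanced types so that any chosen one of the following holds.*

- *(a) Every agent of $A$ has more than $M$ neighbors outside $A$, and they are all blue.*
- *(b) Provided α > 1: every agent has more than $M$ friends, and all monochromatic ICF prices are at least 1 in every such $G$.*
- *(c) Provided α > 1 and $A$ has exactly three red agents, which are pairwise non-adjacent and have equal degree: statement (b) holds, except for the prices of these three agents. In $H$, all three have $f=\varphi$ and $e=\lceil\gamma(\varphi+2)(\varphi+3)\rceil$ for some integer φ.*

*In cases (a) and (b), the construction takes polynomial time.*

The proof is in Appendix A.1. As a first application, we settle the case without homophily. Indices of three-element families are taken modulo 3.

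**Proposition 3.2.** *The uniform game has a trap if and only if α ≥ 2.*

*Proof.* For α ≤ 1, no edge is ever severed. For 1 < α < 2, repeatedly make an improving deletion or join two far agents. Each deletion destroys a triangle and no addition creates one, so this process ends. The final network has no improving deletion. Its diameter is at most 2, so all missing edges have value 1, and it is stable.

Let α ≥ 2. Take agents $v_0,v_1,v_2$ and disjoint sets $Y_i,Z_i$ of $\lceil2\alpha\rceil$ further agents each. Join $Y_i$ to $v_{i+1}$, and join $Z_i$ to both $v_{i+1}$ and $v_{i-1}$. Let $D$ pair $v_i$ with each agent of $Y_i\cup Z_i$, and apply Lemma 3.1.

Every agent other than the $v_i$ is far from at most one agent and therefore accepts no edge. Hence only the edges $\ell_i=v_iv_{i+1}$ can change. The value of $\ell_i$ for $v_i$ always exceeds α. Its value for $v_{i+1}$ exceeds α if $\ell_{i+1}$ is absent and equals 1 otherwise. Stability would require exactly one of $\ell_i,\ell_{i+1}$ to be present for every $i$, which is impossible. ∎

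## 4 Increasing Comfort among Friends

The triangle argument does not apply directly to homophilic agents, because they may accept edges of value 1 and sever them later. Below α = 1, a more careful order of moves still succeeds.

**Theorem 4.1.** *For α < 1, the ICF-NCG has no trap, for any number and sizes of types.*

The proof is in Appendix A.2. We now show that the range is best possible. The construction uses the fact that bichromatic edges make friendships cheaper.

**Theorem 4.2.** *For every α > 1, the ICF-NCG has a trap with two balanced types. For α = 1, it has a trap if the number of types is unrestricted.*

*Proof.* If α = 1 and every agent has her own type, then all prices equal 2 and Proposition 3.2 applies. The case α ≥ 2 is covered by Theorem 5.3 below.

Let 1 < α < 2. Take red agents $v_0,v_1,v_2$, and join each $v_i$ to her own set $X_i$ of two blue agents. Define the *links* $\ell_i$ and the sets $S_i$ of *shortcuts* by

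$$\ell_i=v_iv_{i+1},\qquad S_i=\{v_{i+1}x: x\in X_i\}.\tag{1}$$

Let $D$ consist of the shortcuts. Apply Lemma 3.1(c), with $M$ large enough that all bichromatic prices lie strictly between 1 and 2. Consider the networks obtained from $H$ by adding links and shortcuts.

No improving move leaves this family. Edges of $H$ are never severed. Agents outside the gadget have no witnesses for missing edges and pay at least 1, so they accept nothing. Two kinds of pairs remain.

- A pair $v_{i-1}x$ with $x\in X_i$ has value 1 for $v_{i-1}$, who refuses it.
- Suppose that $xy$, with $x\in X_i$ and $y\in X_j$, has a witness for both endpoints. Then $x$ and $y$ both lack their shortcuts, $v_{i+1}$ is adjacent to $y$, and $v_{j+1}$ is adjacent to $x$. This gives $j=i+1$ and $i=j+1$, a contradiction. So one endpoint refuses.

Suppose that some member of the family is stable. A shortcut in $S_i$ has value at least 2 for both endpoints if $\ell_i$ is absent. It has value 1 for its blue endpoint if $\ell_i$ is present. Thus $S_i$ is entirely present in the first case and entirely absent in the second.

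The link $\ell_{i+1}$ has value 1 for $v_{i+1}$. Put $e_0=\lceil\gamma(\varphi+2)(\varphi+3)\rceil$, so that

$$e_0-1<\gamma(\varphi+2)(\varphi+3)<e_0+1.$$

If $\ell_i$ and $\ell_{i+1}$ are both present, then $v_{i+1}$ has $f=\varphi+2$ and $e=e_0$. Her price for $\ell_{i+1}$ exceeds 1, and she severs it. If both are absent, then $v_{i+1}$ and $v_{i+2}$ have $e=e_0+2$, and they have $f\le\varphi+2$ after adding $\ell_{i+1}$. Both pay less than 1 and accept it. Hence exactly one of $\ell_i,\ell_{i+1}$ is present for every $i$, which is impossible. ∎

## 5 Decreasing Effort of Integration

We again begin with convergence.

**Theorem 5.1.** *The DEI-NCG has no trap if α ≤ 2/3, or if α < 1 and there are two types.*

*Proof.* Make improving additions until none is left. Every type is now a clique and remains one, and the diameter is at most 2. Call an agent *open* if $p_{e+1}<1$. The open agents are pairwise adjacent.

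Next, repeatedly make an improving deletion or join two far agents. All prices are below 2, so this ends by the triangle argument of Proposition 3.2. The result is stable provided that the open agents are still pairwise adjacent.

Deletions preserve this property, because they make nobody open and the severing agent is not open afterwards. It remains to consider additions. If there are two types and α ≥ 2/3, then two far agents both have $e=0$. Joining them leaves neither open, as $p_2\ge1$.

If α ≤ 2/3, then an agent $u$ who severs $uv$ has $e=1$. The triangle on $uv$ therefore contains a friend of $u$, who is adjacent to all other neighbors of $u$. So the edge has no witness for $v$ either. The diameter stays at most 2, and no addition occurs. ∎

For α ≥ 1, an agent refuses her first bichromatic edge even if its value is 2. We use this to simulate circuits.

A *NOR network* is a loopless directed graph whose vertices, called *gates*, are active or inactive. The *inputs* of a gate are its in-neighbors. A gate is *content* if it is active with no active input, or inactive with some active input. A *step* switches one discontent gate. An initial state is *sequential* if every state reachable from it has at most one discontent gate.

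**Lemma 5.2.** *Fix α ≥ 1 in the DEI-NCG or α ≥ 2 in the ICF-NCG. Given a NOR network with a sequential initial state, one can construct in polynomial time a network with two balanced types whose sequences of improving moves correspond, move by move, to the sequences of steps.*

*Proof.* For each gate $i$, create

- a red agent $u_i$, joined to a set $Z_i$ of $\lceil2\alpha\rceil$ new red agents, and
- a blue agent $w_i$, joined to a set $Y_i$ of $\lfloor\alpha\rfloor-1$ new blue agents.

Whenever $j$ is an input of $i$, add the edges $u_iu_j$ and $w_iw_j$, and put $u_iw_j$ into $D$. Also put into $D$ all pairs $u_iy$ with $y\in Y_i$ and all pairs $w_iz$ with $z\in Z_i$.

Apply Lemma 3.1, using (a) for the DEI-NCG and (b) for the ICF-NCG. Choose $M$ with $\alpha(1+1/M)<\lfloor\alpha\rfloor+1$. Encode a state by adding $u_iw_i$ exactly for the *inactive* gates $i$. A pair $u_iw_j\in D$ is then far exactly if $i$ and $j$ are both active.

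The agents of $Z_i$ are witnesses of $u_iw_i$ for $w_i$, so her value always exceeds her price. For $u_i$, the value is $\lfloor\alpha\rfloor$ plus the number of active inputs of $i$. Her price lies strictly between $\lfloor\alpha\rfloor$ and $\lfloor\alpha\rfloor+1$. Thus switching $u_iw_i$ is improving exactly if $i$ is discontent.

Edges of $H$ are never severed. It remains to exclude other additions when at most one gate is discontent. All prices are at least 1, so both endpoints of such an edge need a witness. In particular, they belong to the gadget.

Consider two non-adjacent red agents. One can have a witness only if the other is some $u_j$ and the witness is $w_j$. But every agent paired with $w_j$ in $D$ is already adjacent to $u_j$. The case of two blue agents is symmetric.

Now consider a bichromatic pair. If its blue endpoint lies in some $Y_i$, then her value is at most 2 and α ≥ 2, so she refuses. If it is $w_j$ with $j$ inactive, then she is far from nobody.

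Finally, let it be $w_j$ with $j$ active, and let the red endpoint differ from $u_j$. She is far from the agents of $Z_j$ and from at most one agent $u_i$, because such a gate $i$ is discontent. An edge to an agent of $Z_j$ has only that agent as a witness, and any other edge has no witness in $Z_j$. So her value is at most 2. Her price is $2\alpha\ge2$ in the DEI-NCG, where she is not curious, and it exceeds 2 in the ICF-NCG. She refuses. ∎

**Theorem 5.3.** *There are traps with two balanced types in the DEI-NCG for every α ≥ 1, and in the ICF-NCG for every α ≥ 2.*

*Proof.* Take a directed triangle with one active gate. Exactly one gate is discontent at all times. Apply Lemma 5.2. ∎

With more types, the DEI-NCG has traps in a range where Theorem 4.1 excludes them for the ICF-NCG.

**Theorem 5.4.** *For every 31/32 < α < 1, the DEI-NCG has a trap with at most $7+1/(1-\alpha)$ types.*

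*Proof.* Let θ be the largest integer with $p_\theta>1$. Then $31\le\theta<1/(1-\alpha)$. Set $m=3$ if $p_{\theta+1}=1$, and $m=2$ otherwise. Thus

$$p_j>1\iff j\le\theta,\qquad p_j<1\iff j\ge\theta+m-1.\tag{2}$$

*Construction.* Take agents $v_0,v_1,v_2$ with a common neighbor $z$, and join each $v_i$ to her own set $X_i$ of $m$ agents. Give each of these $4+3m$ agents $c$ a new neighbor $c'$, and let $\{c,c'\}$ be a type. Call this graph the *core*. Define links and shortcuts as in (1).

The core has at most 26 agents, and $K_{26}$ decomposes into 25 matchings. Hence the far pairs of the core, excluding the shortcuts, can be partitioned into $J=\theta-3-m\ge25$ possibly empty matchings.

For each matching in turn, partition all agents created so far into blocks. The blocks are the pairs of the matching and singletons. Create a new type with one agent per block, join each new agent to her block, and make the new type a clique. Call the result $H$. It has $\theta+2m+1\le\theta+7$ types.

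Every agent of a new type is within distance 2 of all earlier agents. It follows that the far pairs of $H$ are exactly the shortcuts, which have distance 3. The following properties hold after adding any links and shortcuts.

- No edge of $H$ is severed. Monochromatic edges have price below 1. Edges between a new agent and her block lie in no triangle. A bichromatic core edge $bc$ has the witness $c'$ for $b$ and the witness $b'$ for $c$.
- Each $v_i$ has exactly $1+m+J=\theta-2$ bichromatic edges in $H$.
- Every other agent has $e\le J+3\le\theta-2$, so all her bichromatic prices exceed 1.

As before, a missing shortcut in $S_i$ can be added exactly if $\ell_i$ is absent. A present one can be deleted exactly if $\ell_i$ is present. The link $\ell_i$ has value 1 for $v_i$. It has value at least 2 for $v_{i+1}$ unless all of $S_i$ is present.

*The cycle.* Consider the following states, in which $\sigma$ shortcuts of $S_i$ are present.

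| State | $\ell_i$ | $\ell_{i+1}$ | $\ell_{i+2}$ | $S_{i+1}$ | $S_{i+2}$ |
|---|---|---|---|---|---|
| Fill$(i)$ | absent | absent | present | all present | all absent |
| Drain$(i)$ | present | present | absent | all absent | all present |

In these states, only links and shortcuts can be added. Indeed, any other missing edge has an endpoint outside $\{v_0,v_1,v_2\}$, who needs a witness. This requires the state Fill$(i)$, an endpoint in $X_i$, and a second endpoint adjacent to $v_{i+1}$. As $v_{i+1}$ has no link, the second endpoint is none of the $v_j$. She is far from nobody and refuses.

We check the links using (2). In Fill$(i)$:

- Agent $v_i$ refuses $\ell_i$ at price $p_\theta$.
- The link $\ell_{i+2}$ stays, because $v_{i+2}$ pays $p_{\theta+m-1}$ and $v_i$ has witnesses.
- The prices of $\ell_{i+1}$ are $p_{\theta-1+\sigma}$ for $v_{i+1}$ and $p_{\theta+m}$ for $v_{i+2}$. It can be added exactly if $\sigma=m$.

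So the shortcuts of $S_i$ are added, then $\ell_{i+1}$ is added, and we reach Drain$(i+1)$. In Drain$(i)$:

- Agent $v_{i+2}$ refuses $\ell_{i+2}$ at price $p_\theta$.
- The link $\ell_i$ stays, because $v_i$ pays $p_{\theta+m-1}$, and $v_{i+1}$ has a witness or pays $p_{\theta+m}$.
- The link $\ell_{i+1}$ has witnesses for $v_{i+2}$ and price $p_{\theta+\sigma}$ for $v_{i+1}$. It can be deleted exactly if $\sigma=0$.

So the shortcuts of $S_i$ are deleted, then $\ell_{i+1}$ is deleted, and we reach Fill$(i+1)$. Every listed state has an improving move, and every such move leads to a listed state. ∎

For example, at α = 0.97 the construction has 37 types. Starting from this network, random improving moves converge with probability one in the ICF-NCG and never converge in the DEI-NCG.

## 6 Computational Analysis

Even when a stable network is reachable, the route to it may be long and hard to predict.

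**Theorem 6.1.** *Fix a rational α ≥ 1 in the DEI-NCG or a rational α ≥ 2 in the ICF-NCG, and consider two balanced types.*

1. *Deciding whether a given network is a trap is PSPACE-complete.*
2. *For infinitely many $n$, there is an $n$-agent network whose maximal sequence of improving moves is unique and ends after $2^{n^{\Omega(1)}}$ moves.*

*Proof.* Moves can be guessed and checked one at a time. Membership in PSPACE follows from Savitch's theorem, which gives NPSPACE = PSPACE.

For hardness, define a *flip program* to consist of bits and rules. A rule requires specified values of some bits and flips one of those bits. At most one rule may apply to any assignment.

*From machines to flip programs.* Consider a deterministic Turing machine on a given bounded binary tape, whose head moves in every step. Deciding whether such a machine halts is PSPACE-complete. Use one bit per cell. Add a control bit $c_q$ for each pair $q$ of a state and a head position, and a control bit $t_{q,a}$ for each non-halting $q$ and symbol $a$. Let $q'$ be the successor of $q$ on reading $a$.

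Each rule specifies all control bits, and the following table lists those equal to 1.

| Control bits | Cell at the position of $q$ | Bit flipped |
|---|---|---|
| $c_q$ | equals $a$ | $t_{q,a}$ |
| $c_q,\ t_{q,a}$ | arbitrary | $c_q$ |
| $t_{q,a}$ | differs from the symbol to be written | that cell |
| $t_{q,a}$ | equals the symbol to be written | $c_{q'}$ |
| $t_{q,a},\ c_{q'}$ | arbitrary | $t_{q,a}$ |

This program simulates the machine and stops exactly when it halts.

*From flip programs to NOR networks.* Create gates $x_0,x_1$ for every bit $x$ and a gate for every rule. The inputs of $x_a$ are $x_{1-a}$ and all rules that flip $x$ away from $a$. The inputs of a rule are all other rules and, for each of its requirements $x=a$, the gate $x_{1-a}$.

Encode an assignment by activating exactly the gates $x_a$ with $x=a$. Then only an applicable rule is discontent. If this rule flips $x$ away from $a$, the following four steps occur:

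1. The rule becomes active.
2. The gate $x_a$ becomes inactive.
3. The gate $x_{1-a}$ becomes active.
4. The rule becomes inactive.

At each point, the switching gate is the only discontent one. In particular, the active rule keeps all other rules content. The resulting state encodes the next assignment, so the initial state is sequential.

By Lemma 5.2, the corresponding network is a trap exactly if the machine does not halt. For the second statement, use a machine that counts through all contents of its tape and then halts. The number of agents is polynomial in the tape length. ∎

## 7 Conclusion

The table summarizes when a stable network can be reached from every initial network.

| Game | Number of types | No traps | Traps exist |
|---|---|---|---|
| Uniform | irrelevant | α < 2 | α ≥ 2 |
| ICF-NCG | two | α < 1 | α > 1 |
| ICF-NCG | unrestricted | α < 1 | α ≥ 1 |
| DEI-NCG | two | α < 1 | α ≥ 1 |
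| DEI-NCG | unrestricted | α ≤ 2/3 | α > 31/32 |

For two types, both forms of homophily halve the threshold, which supports the similarity observed by Bullinger et al. For many types, the choice of model can decide whether the agents ever settle.

Two cases remain open: the ICF-NCG with two types at α = 1, and the DEI-NCG with an unrestricted number of types for 2/3 < α ≤ 31/32. Our results also leave open whether traps can be reached from the trees and grids used in the original simulations.

## A Missing Proofs

### A.1 Embedding Gadgets

*Proof of Lemma 3.1.* Let $L=\lceil2\alpha\rceil$. Fix a graph $F$ of girth at least 5 and minimum degree at least $L+1$, such as the incidence graph of a large projective plane. Attach a separate copy of $F$ to each agent of $A$ by identifying her with one of its vertices. Call the resulting graph the *core*, and let $C$ be its vertex set. Let $U$ consist of $D$ and all pairs at distance exactly 2 in the core that are not contained in $A$.

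**Construction.** Choose a prime $r=4s+1\ge|C|^2$ that is sufficiently large in terms of α and $M$, with $s\ge\max\{|C|,L\}$. Every sufficiently large interval $[x,2x]$ contains a prime congruent to 1 modulo 4, so $r$ can be polynomial in $|C|$. Choose an integer $N\in[r^3,2r^3]$ and a set $B\subseteq\mathbb Z_r^4$ of size $N$ that contains the coordinate axes.

A *fiber* is a set of agents labeled by $\mathbb Z_r$. Create a *left* fiber for every $c\in C$ and for every nonzero vector $a\in\mathbb Z_r^4$. We call the latter *vector fibers*. Create a *right* fiber for every $b\in B$. Identify $c$ with the agent $(c,0)$, and keep the core edges.

Call the differences $\pm1,\dots,\pm s$ *short* and all other nonzero differences *long*. Within a left fiber, join agents whose labels have a long difference. Within a right fiber, use the short differences. Both graphs are $2s$-regular and have diameter 2.

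Join each left fiber to each right fiber $b$ by a perfect matching of the form $i\mapsto\rho\pm i$, chosen as follows.

- For the vector fiber $a$, use $i\mapsto\langle a,b\rangle+i$.
- For the fiber of $c\in C$, the default is $i\mapsto\lambda(c)+i$, where λ numbers $C$ by $1,\dots,|C|$.
- For each pair $\{(c,i),(c',j)\}\notin U$ with distinct $c,c'\in C$, reserve a separate vector $b\in B$ off the axes. There are at most $r^3/2$ such pairs. For this $b$, replace the default matchings so that both agents are adjacent to $(b,0)$. Their offsets are then $\mp i$ and $\mp j$, with independently chosen signs. Unless $i=j=0$, choose the signs so that these offsets differ. Give all other fibers of $C$ distinct unused offsets.

This defines $H$. Two agents of $C$ have a common neighbor outside $C$ exactly if their pair is not in $U$.

**Distances.** Let $x$ be a left agent and $y$ a non-adjacent right agent. Let $y'$ be the partner of $x$ in the fiber of $y$, and let $x'$ be the partner of $y$ in the fiber of $x$. The matchings preserve shortness, so exactly one of $xx'$ and $yy'$ is an edge. This gives a path of length 2 from $x$ to $y$. Any other such path must begin with an edge inside $C$. Hence

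$$\text{this path is unique if }x\notin C\text{ or if }y\text{ has no neighbor in }C.\tag{3}$$

Agents in different right fibers $b,b'$ have a common neighbor, because $\langle a,b-b'\rangle$ takes every value as $a$ ranges over the nonzero vectors.

Next take two different left fibers, not both indexed by $C$. Let $a,a'$ be their vectors, where a fiber of $C$ has the vector 0. Then $\langle a-a',b\rangle$ takes every value as $b$ ranges over the axes, which again provides common neighbors. The reserved fibers cover all remaining pairs outside $U$.

Pairs in $U\setminus D$ have distance 2 in the core. A pair in $D$ can have a common neighbor only in $A$, and its distance is at most 3 by way of any right neighbor. This proves (1).

**Values.** We find at least $L$ witnesses for each endpoint of each edge of $H$. The first three cases use (3).

- Let $xy$ be a matching edge with $x$ on the left. The neighbors of $x$ in her fiber are witnesses for $y$, with at most one exception. The neighbors of $y$ in her fiber are witnesses for $x$, with at most $|C|\le s$ exceptions.
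- Let $yy'$ lie in a right fiber. The partners of $y'$ in the vector fibers are witnesses for $y$.
- Let $xx'$ lie in a left fiber. The partners of $x'$ in the right fibers on the axes are witnesses for $x$. This is immediate if $x\notin C$. If $x=c$ and $x'=(c,i)$, then $i$ is long. These partners have label $\lambda(c)+i$ and therefore no neighbor in $C$, since distinct values of λ have a short difference.
- Let $xy$ be a core edge. There are at least $L$ neighbors $z\ne x$ of $y$ in her copy of $F$. By the girth condition, and since the copies are joined only at agents of $A$, the pair $xz$ is non-adjacent and $y$ is its only common neighbor in $C$. The pair belongs to $U$, so $z$ is a witness for $x$.

This proves (2).

**Types.** Color the fibers of $C$ blue, except that $A$ keeps its given colors. Color φ right fibers red and the others blue. Color the vector fibers so that the types are balanced and each vector fiber is either entirely blue or has at most one blue agent. To do so, take a suitable number of red fibers and recolor one agent in each of fewer than $r$ of them. Only $O(r^4)$ agents lie outside the vector fibers, so every right agent has $r^4/2+O(r^3)$ neighbors of each color.

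For (a), take $\varphi=0$. For (b), take $\varphi=\lfloor N/2\rfloor$. Then every agent has $f\ge r^3/3$ and $e=O(r^4)$, so $e-1\le\gamma f(f+1)$.

For (c), each red agent of $A$ has φ friends and $N-\varphi+\kappa$ other neighbors in $H$, where κ is $2s$ plus her degree in the core. Put $e_0=\lceil\gamma(\varphi+2)(\varphi+3)\rceil$. Choose $\varphi=\Theta(r^{3/2})$ so that $\varphi+e_0-\kappa$ lies in $[r^3,2r^3]$, and use this number as $N$. The three agents then have the required neighborhoods.

Right agents and blue left agents satisfy the estimate used for (b). A red agent in a vector fiber has $f\ge\varphi+2s-1\ge\varphi+2$ and $e\le N-\varphi+1\le e_0$. Hence she also satisfies $e-1\le\gamma f(f+1)$. ∎

### A.2 Increasing Comfort among Friends

*Proof of Theorem 4.1.* All prices are below 2. Thus an agent accepts every missing edge that has a witness for her, and she severs only edges of value 1.

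Let $t$ be the least positive integer with $\alpha\big(1+\frac1{t(t+1)}\big)\le1$. Call an agent *sociable* if she is curious or has at least $t$ friends, and *shy* otherwise. Call her *tolerant* if $\alpha\big(1+\frac1{f+1}\big)\le1$. The price formulas give the following.

- A sociable agent accepts every missing monochromatic edge and severs no monochromatic edge.
- A shy agent is willing to sever every edge of value 1. If she accepts a monochromatic edge of value 1, it makes her sociable.
- An agent is willing to sever a bichromatic edge of value 1 exactly if she is not tolerant. She accepts such an edge only if she is tolerant.
- A shy agent is not tolerant, because $1\le f<t$ and $f+1\le f(f+1)$.

Call a network *normal* if its diameter is at most 2 and the sociable agents of each type form a clique. In a normal network, every non-curious agent has a curious friend, and all non-curious agents have the same type.

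**Repairs.** Let $\widehat G$ be $G$ with all monochromatic edges added. The following additions are improving.

- (R1) Join two non-adjacent sociable agents of the same type.
- (R2) Join two agents who are far in $\widehat G$.
- (R3) Join a shy agent $w$ to a curious agent of her type who has a neighbor far from $w$.

If no repair applies, the network is normal. To see this, suppose first that agents $u,z$ of different types are far. Since (R2) does not apply, $\widehat G$ contains a path $uhz$ with a monochromatic edge, say $uh$, that is missing in $G$. Then $h$ is curious, so (R1) or (R3) applies. Hence agents of different types are never far, and every non-curious agent has a curious friend. If $u,z$ of the same type were far, then one of them, say $z$, would be non-curious. Now (R1) or (R3) would apply to $u$ and a curious friend of $z$.

**Rounds.** First apply repairs until the network is normal. While it is not stable, perform the following round.

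1. Make an improving move. Choose a monochromatic deletion only if no bichromatic deletion is improving.
2. If this move made an agent $h$ shy, let her sever all her edges to shy agents. Skip this step if the deleted edge was bichromatic and only one agent lies outside her type.
3. Apply repairs until the network is normal.

At most one agent becomes shy in Step 1. Indeed, a monochromatic edge is severed by an agent who is already shy. A severed bichromatic edge lies in a triangle, so one endpoint stays curious.

The moves in Step 2 are improving. Agent $h$ is adjacent to all curious agents of her type. Every other non-curious agent of her type still has a curious friend. Otherwise, $h$ was her only curious friend and was thus adjacent to all agents of other types. One deletion then makes $h$ non-curious only in the skipped case. Hence the edges from $h$ to shy agents have no witnesses for $h$.

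We also need the following observation:

> (∗) If, in a normal network, a shy agent $w$ severs an edge to an agent $h$ who stays sociable, then the network stays normal.

This holds because the edge has no witness for $w$, and $h$ reaches the friends of $w$ within two steps using the sociable clique.

Suppose for contradiction that the rounds continue forever.

**Claim 1.** *Let $T$ be a type such that, from some round on, (R2) involves no agent of $T$ and Step 2 is never skipped for $T$. Then the shy agents of $T$ and the edges among them eventually stop changing.*

Let Σ be the set of edges between shy agents of $T$ at the start of a round. Every edge added in a round has a sociable endpoint at the end of that round. Together with Step 2, this shows that Σ eventually only shrinks. So it becomes constant.

Suppose that some round ends with more than $t$ sociable agents of $T$. Each has at least $t$ sociable friends, and edges between sociable friends are never severed. By induction, no agent of $T$ becomes shy again, and the claim follows.

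Otherwise, suppose that a shy agent $w$ of $T$ becomes sociable in a late round. She receives no bichromatic edge in this round. At its end she therefore has at least $t$ friends, of whom at most $t-1$ are sociable. Let $y$ be a shy friend.

The edge $wy$ was not added in this round, because every added edge has a curious endpoint or two sociable endpoints. Neither $w$ nor $y$ became shy in this round, because Step 2 would have removed the edge. Thus $wy$ leaves Σ, a contradiction. So the set of shy agents eventually only grows, which proves the claim.

**Claim 2.** *Step 1 adds a bichromatic edge only finitely often.*

Such an edge has value 1, so both endpoints are tolerant. Call a type of size $n_T$ *large* if $\alpha(1+1/n_T)\le1$. Only agents of large types can be tolerant, so we may assume that there are at least two large types.

An edge between tolerant agents is never severed. It therefore suffices to show that the set of tolerant agents becomes constant. This is clear unless infinitely many monochromatic edges are deleted within large types, which we now assume. Then shy agents occur, so α > 2/3 and every large type has at least three agents. In particular, Step 2 is never skipped.

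A large type with no shy agent at the start of a round is a clique of tolerant agents, and it remains one. Hence some large type, called red, has a shy agent at the start of every round. All other large types are permanent cliques.

At the start of a round, every non-red agent $b$ has a red neighbor, since she is within distance 2 of a shy red agent. There are two cases.

- If $b$ has exactly one red neighbor, then this neighbor is adjacent to all other red agents and is therefore tolerant. A shy red agent is a witness for $b$, so neither endpoint severs their edge.
- If $b$ has several red neighbors, then each of them values her edge to $b$ at 1. She reaches $b$ and all neighbors of $b$ within two steps using the clique of curious red agents.

It follows that non-red agents always keep a red neighbor. So (R2) never involves a red agent, and Claim 1 applies to the red type. The priority in Step 1 also implies that *all curious red agents are tolerant whenever a monochromatic deletion is chosen*.

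Consider a monochromatic deletion made after the changes in Claim 1 have stopped. A shy red agent severs her edge to a sociable agent $h$, and no repair follows by (∗). We show that no red agent becomes tolerant before the next monochromatic deletion.

During this period nobody loses a friend, and every red agent who receives a bichromatic edge is tolerant. Hence $h$ is the only red agent who can be curious but not tolerant. Since the set of shy red agents is fixed, red agents gain friends only through (R3). Thus only $h$ could become tolerant.

Repair (R3) requires that Step 1 has made a shy agent far from someone. Her paths of length 2 run through red agents. So Step 1 deleted an edge $h'b$ with $h'$ red and $b$ non-red, and the far agent is $b$. This edge had a witness for $b$, so it was severed by $h'$. Therefore $h'=h$. The repair joins the shy agent to a remaining neighbor of $b$, who is not $h$. So $h$ gains no friend.

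The set of tolerant agents thus eventually only shrinks, which proves the claim.

**Termination.** After the last addition covered by Claim 2, no move increases the number of triangles in $\widehat G$, and every bichromatic deletion decreases it. Hence the bichromatic edges eventually stop changing. Claim 1 then applies to every type. From some point on, every round therefore consists of a single deletion as in (∗), with no repairs. This cannot continue forever, so the rounds end in a pairwise stable network. ∎
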